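\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\hat{\mathcal{X}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cone}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ds}{\delta^{\star}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Sharp t-RIP threshold and error bounds for low-tubal-rank tensor recovery}
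\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Tensor Nuclear Norm Minimization (RTNNM) is known to recover $n_1\times n_2\times n_3$ tensors of tubal rank $r$ when the tensor restricted isometry constant satisfies $\delta_{tr}<\sqrt{(t-1)/(n_3^2+t-1)}$ for some $t>1$. In this paper, we find the sharp threshold for all $n_3\ge2$ and all orders $tr\ge3$, including the open range $0<t\le1$. It has three explicit branches; at $t=1$ it equals $1/(2+\sqrt{n_3})$. Below the threshold, we reduce the known error bound by a factor of order $n_3^{1/4}\sqrt r$, and the resulting coefficient of the approximation error has the optimal order. For tensors of tubal rank at most $r$, we further show that the error is $O(\sqrt r\lambda)$ uniformly in $n_3$, once the regularization parameter $\lambda$ dominates the noise in the dual norm.
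\end{abstract}

\section{Introduction}

Color images, videos and hyperspectral data are naturally stored as third-order tensors. The tensor Singular Value Decomposition (t-SVD) \cite{KM} describes their redundancy through the tubal rank. Low-rank tensor recovery asks for a tensor $\X\in\R^{n_1\times n_2\times n_3}$ of small tubal rank from $y=\M(\X)+w$, where $\M$ is a linear map into $\R^m$ and $w$ is noise. With the tensor nuclear norm of Lu et al.\ \cite{Lu} as a convex penalty, one obtains the RTNNM model
\begin{equation}\label{model}
\min_{\Z\in\R^{n_1\times n_2\times n_3}}\ \|\Z\|_*+\frac1{2\lambda}\|y-\M(\Z)\|_2^2,\qquad\lambda>0.
\end{equation}
Zhang, Wang, Huang, Wang and Wang \cite{source} analyzed this model through the following tensor Restricted Isometry Property, which sub-Gaussian maps satisfy with high probability \cite{random}.

\begin{definition}[t-RIP \cite{source}]
The tensor Restricted Isometry Constant (t-RIC) $\delta_k^{\M}$ is the smallest $\delta\ge0$ such that
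\[
(1-\delta)\|\Z\|_F^2\le\|\M(\Z)\|_2^2\le(1+\delta)\|\Z\|_F^2
\]
for every real tensor $\Z$ of tubal rank at most $k$.
\end{definition}

We first recall what is known for matrices, the case $n_3=1$. For constrained recovery, the sharp bound on $\delta_{tr}$ is $\sqrt{(t-1)/t}$ if $t\ge4/3$, by Cai and Zhang \cite{CZ}, and $t/(4-t)$ if $t<4/3$, by Zhang and Li \cite{ZL}. Wang et al.\ \cite{WZW} carried the first bound over to the regularized model. In 2026, R.~Y.~Zhang \cite{RYZ} established both bounds for that model, with error $O(\sqrt r\lambda)$ when $\lambda$ dominates the noise in the dual norm.

For tensors, Theorem 4.1 of \cite{source} guarantees stable recovery by \eqref{model} if
\begin{equation}\label{old}
\delta_{tr}^{\M}<\sqrt{\frac{t-1}{n_3^2+t-1}},\qquad t>1,
\end{equation}
and the range $0<t\le1$ is posed there as an open problem. The null space estimate stated in Lemma 3.2 of that paper is already contractive under
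\begin{equation}\label{implicit}
\delta_{tr}^{\M}<\sqrt{\frac{t-1}{n_3+t-1}},\qquad t>1,
\end{equation}
so we regard \eqref{implicit} as implicit in \cite{source}. More recent t-RIP results such as \cite{Liu,AK} concern factorized nonconvex models. The closest vector model is sparsity in levels, with levels in place of Fourier slices. Bastounis and Hansen \cite{BH} showed that its recovery condition must depend on the number $J$ of levels, and a factor $J^{1/4}$ appears in their error bound. Traonmilin and Gribonval \cite{TG} obtained the sufficient constant $1/\sqrt{J+2}$ at $t=2$. To our knowledge, the literature contains no sharp threshold for \eqref{model} when $n_3\ge2$.

In this paper, we prove that the sharp threshold is
\begin{equation}\label{threshold}
\ds(t,n_3)=\begin{cases}
\dfrac{t}{3+\sqrt{n_3}-t},&0<t\le1,\\[2.5ex]
\dfrac{t}{2+\sqrt{(2-t)^2+t(n_3-1)}},&1\le t\le1+n_3/3,\\[2.5ex]
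\sqrt{\dfrac{t-1}{n_3+t-1}},&t\ge1+n_3/3.
\end{cases}
\end{equation}
At $n_3=1$ this is the matrix threshold. It shows that \eqref{implicit} is sharp exactly when $t\ge1+n_3/3$. We also improve the error bound of \cite{source}, and we obtain the rate of \cite{RYZ} with constants independent of $n_3$.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:lem} collects the key lemmas. Section \ref{sec:main} contains the recovery guarantees and the matching counterexamples. Section \ref{sec:num} compares the conditions numerically, and Section \ref{sec:con} concludes. The two longer proofs are in the appendices.

\section{Notations and Preliminaries}\label{sec:pre}

Let $\kappa=\min(n_1,n_2)$, $[\kappa]=\{1,\dots,\kappa\}$ and $x_\pm=\max(\pm x,0)$. We write $e_i$ for a coordinate vector, $\one_S$ for the indicator vector of a set $S$, and $\circ$ for the entrywise product. For a vector $h$, put $h_S=h\circ\one_S$. All random vectors below take finitely many values.

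Let $\bar X^{(j)}$, $j\in\mathbb Z/n_3\mathbb Z$, be the frontal slices of the discrete Fourier transform of $\X$ along the third mode. We call them Fourier slices. The tensor is real exactly when $\bar X^{(-j)}$ is the complex conjugate of $\bar X^{(j)}$ for all $j$. We use the t-SVD notions in their Fourier form.

\begin{definition}[Tubal rank and norms \cite{KM,Lu}]
The tubal rank, nuclear norm and spectral norm of $\X$ are
\[
\rank_t(\X)=\max_j\rank\bar X^{(j)},\qquad
\|\X\|_*=\frac1{n_3}\sum_j\|\bar X^{(j)}\|_*,\qquad
\|\X\|=\max_j\sigma_1(\bar X^{(j)}).
\]
\end{definition}

Parseval's identity reads $\langle\X,\Z\rangle=n_3^{-1}\sum_j\langle\bar X^{(j)},\bar Z^{(j)}\rangle$. Hence these two norms are dual, and $\|\X\|_*\le\sqrt{\rank_t(\X)}\,\|\X\|_F$.

Given a real tensor $\cH$, choose SVDs $\bar H^{(j)}=U_j\diag(h_j)V_j^*$, with $h_j\in\R^\kappa$ nonnegative and nonincreasing, such that $U_{-j},V_{-j}$ are the conjugates of $U_j,V_j$. Call a family $x=(x_j)$ of vectors in $\R^\kappa$ \emph{symmetric} if $x_{-j}=x_j$. It defines a real tensor $\Phi(x)$ with Fourier slices $U_j\diag(x_j)V_j^*$, and
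\[
\langle\Phi(x),\Phi(x')\rangle=\frac1{n_3}\sum_j\langle x_j,x_j'\rangle,\qquad
\rank_t\Phi(x)=\max_j|\supp x_j|.
\]
For $\Gamma\subset[\kappa]$, put $\cH_\Gamma=\Phi((h_j\circ\one_\Gamma)_j)$. As in \cite{source}, $\cH_{\max(r)}=\cH_{[r]}$ and $\cH_{-\max(r)}=\cH-\cH_{\max(r)}$.

Throughout, $n_3\ge2$, $1\le r\le\kappa$ and $k\ge3$ are integers. We set $T=[r]$ and
\begin{gather*}
t=k/r,\qquad s=\min(t,1),\qquad\delta=\delta_k^{\M},\qquad\ds=\ds(t,n_3),\\
K=1+1/\ds,\qquad\tau=Kt,\qquad A=Ks-2,\qquad D=\tau-4.
\end{gather*}

\begin{proposition}\label{prop}
We have $\ds<1$ and $\ds\le\sqrt{st/n_3}$. Moreover,
\begin{align}
&K\ge3,\quad AD=n_3-1,\quad D\ge\sqrt2-1&&\text{if }t\le1+n_3/3,\label{low}\\
&2<K\le3,\quad K(K-2)(t-1)=n_3&&\text{if }t\ge1+n_3/3.\label{high}
\end{align}
\end{proposition}
\begin{proof}
The two identities and the bounds on $K$ follow by substituting \eqref{threshold}. In \eqref{low}, $1\le A\le D+2$ gives $D>0$ and $(D+1)^2\ge n_3$. The bound $\ds\le\sqrt{st/n_3}$ is clear on the outer branches. On the middle branch, the squared denominator is at least $tn_3+t^2-5t+8>tn_3$.
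\end{proof}

\begin{remark}\label{average}
A tensor $\cH$ of tubal rank at most $r$ is an average of tensors of tubal rank at most $k$ whose mean squared Frobenius norm is $\|\cH\|_F^2/s$. If $k\ge r$, use $\cH$ itself. Otherwise, use $\cH_\Gamma/t$ over all $k$-subsets $\Gamma$ of $T$. These tensors vanish on every Fourier slice on which $\cH$ vanishes. By convexity, $\|\M(\cH)\|_2^2\le(1+\delta)\|\cH\|_F^2/s$.
\end{remark}

\section{Some Key Lemmas}\label{sec:lem}

Cai and Zhang \cite{CZ} write a vector as an average of sparse vectors. We follow this idea, but we use two such averages and compare their covariances. Let $\cone$ be the convex cone generated by the matrices $dd^\top$ with $d\in\R^\kappa$ $k$-sparse. The first lemma is the pivotal method of Deville and Till\'e.

\begin{lemma}[\cite{DT}]\label{pivot}
Let $\pi\in[0,1]^\kappa$ and $I\subset[\kappa]$. There is a random $\pi'\in[0,1]^\kappa$ with $\E\pi'=\pi$ and $\Cov\pi'\in\cone$ that agrees with $\pi$ outside $I$, has the same sum as $\pi$, and has at most one non-integer entry in $I$.
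\end{lemma}
\begin{proof}
Suppose that two entries $i,i'\in I$ are non-integer. The line through the current vector in direction $e_i-e_{i'}$ meets the cube in a segment. Move to one of its endpoints, with the probabilities that preserve the mean, and repeat. Each move makes a further entry an integer. The increments are $2$-sparse martingale differences, so their covariances lie in $\cone$ and add up.
\end{proof}

We call this \emph{rounding on $I$}. \emph{Complete rounding} means rounding on $[\kappa]$ and then replacing the last non-integer entry, if any, by a Bernoulli variable with the same mean. It gives a $0/1$ vector with mean $\pi$, covariance in $\cone$, and at most $\lceil\sum_i\pi_i\rceil$ ones.

Call $(\pi,\rho)\in[0,1]^\kappa\times\R^\kappa$ \emph{admissible} if there are $k$-sparse random vectors $\xi\in\{0,1\}^\kappa$ and $\chi\in\R^\kappa$ with
\[
\E\xi=\pi,\qquad\E\chi=\rho\circ\pi,\qquad\Cov\xi-\Cov\chi\in\cone.
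\]

\begin{lemma}\label{admissible}
Let $\pi\in[0,1]^\kappa$ and $\sum_i\pi_i\le k$. Then $(\pi,\rho)$ is admissible in each of the following cases:
\begin{itemize}
\item[(a)] $\rho_i=-1$ whenever $0<\pi_i<1$;
\item[(b)] $\rho=\rho_0\one_T$ with $|\rho_0|\le1$;
\item[(c)] $\rho=\frac13\one_T-\one_{T^c}$, $\sum_i\pi_i=k$, $\pi$ is constant on $T$, and $\pi_i\le\frac12$ on $T^c$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Admissible pairs can be chosen separately for each Fourier slice. To combine them, consider the quadratic form $R(\Z)=(1+\delta)\|\Z\|_F^2-\|\M(\Z)\|_2^2$. The t-RIP says that
\begin{equation}\label{R}
0\le R(\Z)\le2\delta\|\Z\|_F^2\qquad\text{if }\rank_t(\Z)\le k.
\end{equation}

\begin{lemma}\label{transfer}
Let $p,\pi,\rho$ be symmetric families such that each $(\pi_j,\rho_j)$ is admissible and $\supp p_j\subset\supp\pi_j$. Put $P=n_3^{-1}\sum_{j,i}p_{ji}^2/\pi_{ji}$, with $0/0=0$. Then
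\[
R(\Phi(p))-R(\Phi(\rho\circ p))\le2\delta P.
\]
Also, $\|\M(\Phi(z))\|_2^2\le(1+\delta)P$ for every symmetric family $z$ with $|z_{ji}|\le|p_{ji}|$.
\end{lemma}
\begin{proof}
Draw $(\xi_j,\chi_j)$ once for each class $J=\{j,-j\}$, independently for different classes. Put $x_{ji}=p_{ji}\xi_{ji}/\pi_{ji}$ and $x'_{ji}=p_{ji}\chi_{ji}/\pi_{ji}$. Then $\E x=p$, $\E x'=\rho\circ p$ and $\E\|\Phi(x)\|_F^2=P$. Rescaling coordinates preserves $\cone$, so $\Cov x_J-\Cov x'_J\in\cone$.

The function $R(\Phi(\cdot))$ is a quadratic form with one vector variable per class. Let $R_J$ be its diagonal block for the class $J$. By \eqref{R}, $d^\top R_Jd\ge0$ for $k$-sparse $d$. Independence therefore gives
\begin{align*}
\E R(\Phi(x))-\E R(\Phi(x'))
&=R(\Phi(p))-R(\Phi(\rho\circ p))+\sum_J\operatorname{tr}\big(R_J(\Cov x_J-\Cov x_J')\big)\\
&\ge R(\Phi(p))-R(\Phi(\rho\circ p)).
\end{align*}
By \eqref{R}, the left side is at most $2\delta P$. For the last assertion, apply Jensen's inequality and the t-RIP to the random family $(z_{ji}\xi_{ji}/\pi_{ji})$.
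\end{proof}

Our recovery condition is $\delta_k^\M<\ds$. To make the constants explicit, we write it as
\begin{equation}\label{cond}
\delta_k^{\M}\le(1-\gamma)\,\ds(t,n_3),\qquad0<\gamma<1,
\end{equation}
and set $\omega=\sqrt{2/s}$ and $\eta=8\omega/\gamma$. The threshold enters through the next lemma.

\begin{lemma}\label{key}
Assume \eqref{cond}. If $\|\cH_{-\max(r)}\|_*\le\|\cH_{\max(r)}\|_*$, then $\|\cH_{\max(r)}\|_F\le\eta\|\M(\cH)\|_2$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The error of a regularized solution need not satisfy this hypothesis. As in \cite{RYZ}, we keep track of the amount by which the hypothesis fails.

\begin{lemma}\label{three}
Assume \eqref{cond}. For any real tensor $\cH$, put $\mu=\|\M(\cH)\|_2$ and $g=\|\cH_{-\max(r)}\|_*-\|\cH_{\max(r)}\|_*$. Then
\begin{align}
g_-&\le\eta\sqrt r\,\mu,\label{i1}\\
\|\cH\|_*&\le2\eta(\sqrt r\,\mu+\omega g_+),\label{i2}\\
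\gamma\|\cH\|_F^2&\le\mu^2+\frac{2\delta n_3}{k}\|\cH\|_*^2.\label{i3}
\end{align}
\end{lemma}
\begin{proof}
If $g<0$, then $g_-\le\|\cH_{\max(r)}\|_*\le\sqrt r\|\cH_{\max(r)}\|_F$, and Lemma \ref{key} gives \eqref{i1}.

Let $\mathcal E=\Phi((\one_T)_j)$ and $\cH'=\cH+(g_+/r)\mathcal E$. Then $\cH'$ satisfies the hypothesis of Lemma \ref{key}, and $\|\cH'_{\max(r)}\|_*\ge\|\cH\|_*/2$. Hence $\|\cH\|_*\le2\eta\sqrt r\|\M(\cH')\|_2$. Remark \ref{average} gives $\|\M(\mathcal E)\|_2\le\omega\sqrt r$, and \eqref{i2} follows.

Finally, take $p_j=h_j$, $\rho_j=0$ and $\pi_{ji}=\min(1,kh_{ji}/\|h_j\|_1)$, with $\pi_j=0$ if $h_j=0$. Lemmas \ref{admissible}(b) and \ref{transfer} yield
\[
R(\cH)\le\frac{2\delta}{n_3}\sum_j\Big(\|h_j\|_2^2+\frac{\|h_j\|_1^2}k\Big)\le2\delta\Big(\|\cH\|_F^2+\frac{n_3}k\|\cH\|_*^2\Big).
\]
Since $1-\delta\ge\gamma$, this proves \eqref{i3}.
\end{proof}

The last lemma is the usual consequence of optimality; compare \cite[Lemma 3.3]{source}.

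\begin{lemma}\label{basic}
Assume \eqref{cond}, and let $\Xh$ solve \eqref{model} with $y=\M(\X)+w$. Put $\cH=\Xh-\X$ and $\beta=\|\X_{-\max(r)}\|_*$, and define $\mu,g$ as in Lemma \ref{three}. Then
\[
\mu^2+2\lambda g_+\le2\langle w,\M(\cH)\rangle+2\eta\sqrt r\lambda\mu+4\lambda\beta.
\]
\end{lemma}
\begin{proof}
Comparing objective values gives $\mu^2-2\langle w,\M(\cH)\rangle\le2\lambda(\|\X\|_*-\|\Xh\|_*)$. Mirsky's inequality \cite{Mirsky} states that $\|X+H\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(H)|$ for matrices. Applying it to each Fourier slice and splitting the sum at $i=r$ gives $\|\Xh\|_*-\|\X\|_*\ge g-2\beta$. Now use $g=g_+-g_-$ and \eqref{i1}.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the guarantee for arbitrary tensors.

\begin{theorem}\label{main}
Let $y=\M(\X)+w$ with $\|w\|_2\le\epsilon$, and suppose that $\M$ satisfies \eqref{cond} for an integer $k=tr\ge3$. Put $\beta=\|\X_{-\max(r)}\|_*$. Then every solution $\Xh$ of \eqref{model} satisfies
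\begin{align}
\|\M(\Xh-\X)\|_2&\le C_1\beta+C_2,\label{m1}\\
\|\Xh-\X\|_*&\le C_3\beta+C_4,\label{m2}\\
\|\Xh-\X\|_F&\le\frac1{\sqrt\gamma}\Big(C_1\beta+C_2+\sqrt{\frac{2\delta n_3}k}\,(C_3\beta+C_4)\Big),\label{m3}
\end{align}
where
\[
C_1=\frac2{\sqrt r\eta},\qquad C_2=2\sqrt r\eta\lambda+2\epsilon,\qquad C_3=\frac{68}{s\gamma},\qquad C_4=\frac{5C_2^2}{s\gamma\lambda}.
\]
\end{theorem}
\begin{proof}
Lemma \ref{basic} gives $\mu^2+2\lambda g_+\le C_2\mu+4\lambda\beta$. If $\mu>C_2$, division by $\mu$ shows that $\mu\le C_2+4\lambda\beta/C_2\le C_2+C_1\beta$. This proves \eqref{m1}.

Since $C_2\mu-\mu^2\le C_2^2/4$, we also have $g_+\le2\beta+C_2^2/(8\lambda)$. Insert both bounds into \eqref{i2} and use $2\eta\sqrt r\le C_2/\lambda$:
\[
\|\Xh-\X\|_*\le(4+4\eta\omega)\beta+\Big(1+\frac{\eta\omega}4\Big)\frac{C_2^2}\lambda.
\]
As $\eta\omega=16/(s\gamma)$ and $s\gamma\le1$, this gives \eqref{m2}. Finally, \eqref{m3} follows from \eqref{i3}.
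\end{proof}

By Proposition \ref{prop}, $\delta n_3\le\sqrt{tn_3}$. This gives a simpler form of \eqref{m3}.

\begin{corollary}\label{cor}
If in addition $\epsilon\le\sqrt r\lambda$, then, with $C$ depending only on $t$ and $\gamma$,
\[
\|\Xh-\X\|_F\le C\,n_3^{1/4}\Big(\frac{\|\X_{-\max(r)}\|_*}{\sqrt r}+\sqrt r\lambda\Big).
\]
\end{corollary}

For $\epsilon=\lambda/2$, the bound in \cite[Corollary 4.2]{source} is at least $\sqrt{n_3}\,(\beta+r\lambda)$. It is thus larger by a factor of order $n_3^{1/4}\sqrt r$.

We next show that the threshold cannot be raised. As in \cite{DG,CZ}, the counterexamples are scaled projections with a one-dimensional kernel. Here the tail of the kernel tensor lies in one Fourier slice, while its head is spread over all slices.

\begin{theorem}\label{sharp}
Let $n^\star=r(\tau-3)$ if $t\le1+n_3/3$, and $n^\star=K(k-r)$ otherwise. Let $n$ be an integer nearest to $n^\star$, and suppose that $\kappa\ge r+n$. There are a linear map $\M$ with
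\[
\delta_k^{\M}<\Big(\frac1{\ds}-\frac1{rk}\Big)^{-1},
\]
a tensor $\X$ of tubal rank $r$, and a number $c>0$ with the following property. For $y=\M(\X)$ and every $\lambda>0$, every solution of \eqref{model} satisfies $\|\Xh-\X\|_*\ge c$. If $n^\star$ is an integer, $\delta_k^\M$ can be taken arbitrarily close to $\ds$.
\end{theorem}
\begin{proof}
For $\cH\ne0$, put $\varrho=\|\cH_{\max(k)}\|_F^2/\|\cH\|_F^2$ and $\delta'=\varrho/(2-\varrho)$, and define
\begin{equation}\label{proj}
\M(\Z)=\sqrt{1+\delta'}\ \operatorname{vec}\Big(\Z-\frac{\langle\Z,\cH\rangle}{\|\cH\|_F^2}\cH\Big).
\end{equation}
If $\rank_t(\Z)\le k$, von Neumann's trace inequality gives $|\langle\Z,\cH\rangle|\le\|\Z\|_F\|\cH_{\max(k)}\|_F$. Since $(1+\delta')(1-\varrho)=1-\delta'$, it follows that $\delta_k^\M\le\delta'$. Moreover,
\begin{equation}\label{gap}
\frac1{\ds}-\frac1{\delta'}=\frac{K\|\cH_{\max(k)}\|_F^2-2\|\cH\|_F^2}{\|\cH_{\max(k)}\|_F^2}.
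\end{equation}
We choose $\cH$ with real diagonal Fourier slices that coincide for all $j\neq0$. Such a tensor is real. Unspecified diagonal entries are zero.

Suppose first that $t\le1+n_3/3$. By \eqref{low}, $n^\star\ge r$ and $r+n^\star=r(\tau-2)\ge r\tau/3\ge k$. Hence $n\ge r$ and $r+n\ge k$. Put $e=n/r-1$. Let slice $0$ have $r+n$ entries equal to $1$, and let each other slice have $r$ entries equal to $e/(n_3-1)$. Then
\[
n_3\|\cH\|_F^2=r\Big(2+e+\frac{e^2}{n_3-1}\Big),\qquad
n_3\|\cH_{\max(k)}\|_F^2=r\Big(t+\frac{se^2}{n_3-1}\Big)\ge k.
\]
By \eqref{low}, $n_3$ times the numerator of \eqref{gap} equals
\[
r\Big(D-2e+\frac{e^2}D\Big)=\frac{(n-n^\star)^2}{rD}\le\frac1{4rD}<\frac1r.
\]

Suppose next that $t>1+n_3/3$. By \eqref{high}, $n^\star=n_3r/(K-2)\ge n_3r$, and also $n^\star\ge k-r$. Both inequalities pass to $n$. Let every slice start with $r$ entries equal to $n/(n_3r)\ge1$, followed in slice $0$ by $n$ ones. Then
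\[
n_3\|\cH\|_F^2=\frac{n^2}{n_3r}+n,\qquad n_3\|\cH_{\max(k)}\|_F^2=\frac{n^2}{n_3r}+k-r\ge k.
\]
Now $n_3$ times the numerator of \eqref{gap} equals $(n-n^\star)^2/n^\star<1/r$.

In both cases \eqref{gap} is smaller than $1/(rk)$, and it vanishes if $n=n^\star$. Also $\|\cH_{\max(r)}\|_*=\|\cH_{-\max(r)}\|_*=n/n_3$. Multiply $\cH_{\max(r)}$ by a number slightly larger than one, and define $\M$ by \eqref{proj} for the new $\cH$. This changes $\delta'$ arbitrarily little. The tensors $\X=-\cH_{\max(r)}$ and $\X'=\cH_{-\max(r)}$ have the same measurements, and $c=\|\X\|_*-\|\X'\|_*>0$. Every solution has $\|\Xh\|_*\le\|\X'\|_*$, so $\|\Xh-\X\|_*\ge c$.
\end{proof}

In this example $\beta=\epsilon=0$, yet the error stays away from zero as $\lambda\to0$. Letting $r\to\infty$ with $k/r=t$ fixed shows that no larger function of $(t,n_3)$ can replace $\ds$. If $t\le1$ and $n_3$ is a perfect square, then $n^\star=r\sqrt{n_3}$ is an integer, so the threshold is sharp for each individual $r$.

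\begin{remark}
The coefficient $n_3^{1/4}/\sqrt r$ in Corollary \ref{cor} has the optimal order. Let $\cH$ have $n=\lceil\frac k2(1+\frac1{(1-\gamma)\ds})\rceil\le\kappa$ diagonal ones in Fourier slice $0$, and zeros elsewhere. Then $\varrho=k/n$, so the map \eqref{proj} satisfies \eqref{cond}. For $\X=\cH$ and $w=0$, we have $\Xh=0$ for all $\lambda$. The error is $\sqrt{n/n_3}\ge\sqrt{n_3/n}\,\|\X_{-\max(r)}\|_*$, and $n=O(r\sqrt{n_3})$ for fixed $t$ and $\gamma$.
\end{remark}

For tensors of exactly low tubal rank, the dependence on $n_3$ can be removed. The noise is now measured through the adjoint $\M^*$.

\begin{theorem}\label{free}
There are $c_0,C_0>0$, depending only on $t$ and $\gamma$, with the following property. Suppose that \eqref{cond} holds, $\rank_t(\X)\le r$, and $y=\M(\X)+w$ with $\|\M^*(w)\|\le c_0\lambda$. Then every solution of \eqref{model} satisfies
\[
\|\Xh-\X\|_F\le C_0\sqrt r\,\lambda.
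\]
\end{theorem}
\begin{proof}
Set
\[
L=7+\frac6t,\qquad\vartheta=\frac\gamma{4L},\qquad
c_0=\min\Big\{\frac1{4\eta\omega},\frac{\vartheta}{2\sqrt{2+t}}\Big\},\qquad N_0=\frac{16L^2t}{\vartheta^2}.
\]

\emph{Step 1: The case $n_3<N_0$.} Let $\cH=\Xh-\X$. By duality and \eqref{i2},
\[
2\langle w,\M(\cH)\rangle\le2c_0\lambda\|\cH\|_*\le\lambda(\sqrt r\mu+g_+).
\]
Lemma \ref{basic} then gives $\mu^2+\lambda g_+\le3\eta\sqrt r\lambda\mu$. Thus $\mu\le3\eta\sqrt r\lambda$ and $g_+\le9\eta^2r\lambda$. By \eqref{i2}, $\|\cH\|_*\le(6\eta^2+18\eta^3\omega)r\lambda$. Since $\delta n_3/k\le N_0/(tr)$, the claim follows from \eqref{i3}.

\emph{Step 2: A fixed point formulation.} From now on $n_3\ge N_0$. Then $\sqrt{2/n_3}\le\vartheta$, and $L\delta\le\vartheta/4$ by Proposition \ref{prop}. Put $\B=\M^*\M-\mathrm{Id}$. If all linear combinations of $\Z$ and $\Z'$ have tubal rank at most $k$, polarization gives
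\begin{equation}\label{pol}
|\langle\B\Z,\Z'\rangle|\le\delta\|\Z\|_F\|\Z'\|_F.
\end{equation}
Since $\lfloor k/2\rfloor\ge k/3$, a tensor of tubal rank at most $2(r+k)$ is a sum of at most $L$ mutually orthogonal tensors of tubal rank at most $\lfloor k/2\rfloor$. Hence
\begin{equation}\label{pol2}
|\langle\B\Z,\Z'\rangle|\le L\delta\|\Z\|_F\|\Z'\|_F\qquad\text{if }\rank_t(\Z),\rank_t(\Z')\le2(r+k).
\end{equation}

Let $\mathfrak S$ be the proximal map of $\lambda\|\cdot\|_*$. It replaces each singular value $\sigma$ of each Fourier slice by $(\sigma-\lambda)_+$ \cite{Lu}. Like every proximal map of a convex function, it satisfies
\begin{equation}\label{firm}
\|\mathfrak S(\Z)-\mathfrak S(\Z')\|_F^2\le\langle\mathfrak S(\Z)-\mathfrak S(\Z'),\Z-\Z'\rangle.
\end{equation}
The solutions of \eqref{model} are the fixed points of the proximal gradient map $\mathfrak T(\Z)=\mathfrak S(\mathfrak P(\Z))$, where
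\[
\mathfrak P(\Z)=\Z+\M^*(y-\M(\Z))=\X+\M^*(w)-\B(\Z-\X).
\]
Put $\Z_0=\mathfrak S(\X)$. The tensor $\Z_0-\X$ has tubal rank at most $r$ and spectral norm at most $\lambda$, so its Frobenius norm is at most $\sqrt r\lambda$. Consider the nonempty closed set
\[
\Omega=\{\Z:\ \rank_t(\Z)\le r+k,\ \|\Z-\Z_0\|_F\le\vartheta\sqrt r\lambda\}.
\]

\emph{Step 3: A rank bound.} Let $\Z\in\Omega$ and fix $j$. Let $\sigma$ be the $k$th singular value of slice $j$ of $\B(\Z-\X)$, taken as zero if $k>\kappa$. We claim that $\sigma<(1-\gamma/2)\lambda$, and may assume $\sigma>0$.

Let $\mathcal V$ be the real tensor, supported on the slices $\pm j$, whose slice $j$ is $\sum_{i\le k}u_iv_i^*$ for the leading singular vectors $u_i,v_i$ of that slice (chosen real if $j=-j$). Then
\[
\|\mathcal V\|_F^2\ge k/n_3,\qquad\langle\B(\Z-\X),\mathcal V\rangle\ge\sigma\|\mathcal V\|_F^2.
\]
Write $\Z-\X=\cH_1+\cH_2$, where $\cH_1$ is $\Z_0-\X$ with the slices $\pm j$ set to zero. The tensors $\cH_1$ and $\mathcal V$ occupy different slices. Remark \ref{average} and \eqref{pol} therefore give
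\[
|\langle\B\cH_1,\mathcal V\rangle|\le\delta\sqrt{r/s}\,\lambda\|\mathcal V\|_F.
\]
Also, $\rank_t(\cH_2)\le2r+k$ and $\|\cH_2\|_F\le(\vartheta+\sqrt{2/n_3})\sqrt r\lambda\le2\vartheta\sqrt r\lambda$. Using \eqref{pol2} and $\delta\le(1-\gamma)\sqrt{st/n_3}$, we obtain
\[
\sigma\le\delta\sqrt{n_3/t}\,(s^{-1/2}+2L\vartheta)\lambda\le(1-\gamma)(1+\gamma/2)\lambda<(1-\gamma/2)\lambda.
\]
This proves the claim. Since $\rank_t(\X)\le r$ and $c_0\le\gamma/2$, Weyl's inequality shows that every Fourier slice of $\mathfrak P(\Z)$ has fewer than $r+k$ singular values that are at least $\lambda$. In particular, $\rank_t\mathfrak T(\Z)\le r+k$.

\emph{Step 4: Contraction and uniqueness.} For $\Z\in\Omega$, both $\mathfrak T(\Z)-\Z_0$ and $\Z-\X$ have tubal rank at most $2r+k$, and $\|\Z-\X\|_F\le2\sqrt r\lambda$. Apply \eqref{firm} to $\mathfrak P(\Z)$ and $\X$, and use \eqref{pol2}:
\[
\|\mathfrak T(\Z)-\Z_0\|_F\le c_0\lambda\sqrt{2r+k}+2L\delta\sqrt r\lambda\le\vartheta\sqrt r\lambda.
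\]
So $\mathfrak T$ maps $\Omega$ into itself. In the same way, $\|\mathfrak T(\Z)-\mathfrak T(\Z')\|_F\le L\delta\|\Z-\Z'\|_F$ on $\Omega$. As $L\delta<1$, there is a fixed point $\Z^\star\in\Omega$. It solves \eqref{model}, and $\|\Z^\star-\X\|_F\le2\sqrt r\lambda$.

Let $\Xh$ be any solution. Strict convexity of the squared norm gives $\M(\Xh)=\M(\Z^\star)$. Hence
\[
\lambda^{-1}\M^*(y-\M(\Xh))=\lambda^{-1}\big(\mathfrak P(\Z^\star)-\mathfrak S(\mathfrak P(\Z^\star))\big)
\]
is a subgradient of the nuclear norm at $\Xh$. By Step 3, each of its Fourier slices has fewer than $r+k$ singular values equal to one. A subgradient at a matrix of rank $q$ has at least $q$ such singular values, so $\rank_t(\Xh)<r+k$. Applying \eqref{pol2} to $\Xh-\Z^\star\in\ker\M$ now gives $\Xh=\Z^\star$.
\end{proof}

The order $\sqrt r\lambda$ cannot be improved. It is the exact error when $\M$ is the identity, $w=0$, and each Fourier slice of $\X$ has $r$ singular values above $\lambda$.

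\section{Numerical comparison}\label{sec:num}

Table \ref{tab} evaluates the three closed-form conditions.

\begin{table}[ht]
\centering
\caption{Upper bounds required of $\delta_{tr}^{\M}$. A dash means that no guarantee is given.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$n_3$&Condition&$t=0.5$&$t=1$&$t=1.1$&$t=2$\\
\midrule
3&\eqref{old}&--&--&0.105&0.316\\
&\eqref{implicit}&--&--&0.180&0.500\\
&\eqref{threshold}&0.118&0.268&0.295&0.500\\
\midrule
100&\eqref{old}&--&--&0.003&0.010\\
&\eqref{implicit}&--&--&0.032&0.100\\
&\eqref{threshold}&0.040&0.083&0.088&0.124\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Discussion}
For $1<t<1+n_3/3$, the identity in \eqref{low} reads $K(K-2)(t-1)=n_3-(K-3)^2$, with $K>3$. Thus $\ds$ strictly exceeds the bound in \eqref{implicit} throughout this range. Their ratio tends to $\sqrt{t/(t-1)}$ as $n_3\to\infty$.

The proof of Theorem \ref{main} uses $k\ge3$, rather than $k\ge2$, only in Lemma \ref{admissible}(c). The one excluded case with $t>1$ is $(r,k)=(1,2)$. There one can define $K>2$ by the identity in \eqref{high}, use Case 1 of Appendix \ref{appB} for all slices, and sum as in the high-order case. This gives Theorem \ref{main} with $1/\sqrt{n_3+1}$ in place of $\ds$, which still improves \eqref{old}.

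\section{Conclusion}\label{sec:con}

We have determined the sharp t-RIP threshold for RTNNM as a function of $t$ and $n_3$, for all orders $k=tr\ge3$. Below it, the coefficient of the approximation error has the optimal order $n_3^{1/4}/\sqrt r$, and tensors of tubal rank at most $r$ are recovered with error $O(\sqrt r\lambda)$ uniformly in $n_3$. Two finer questions are not settled here. One is the sharp constant at $k=2$. The other is the exact constant for a fixed $r$ when $n^\star$ is not an integer; our results determine its reciprocal to within $1/(rk)$.

\appendix
\section{Proof of Lemma \ref{admissible}}\label{appA}

For (a), let $\xi$ be a complete rounding of $\pi$, and put $\chi=\rho\circ\xi$. Only entries with $0<\pi_i<1$ are random, so $\Cov\chi=\Cov\xi$.

For (b), round $\pi$ on $T$ to get $\pi'$. Put $\chi=\rho\circ\pi'$, which is $k$-sparse, and let $\xi$ be a complete rounding of $\pi'$. Then
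\[
\Cov\xi-\Cov\chi=(1-\rho_0^2)\Cov\pi'+\E\Cov(\xi\mid\pi')\in\cone.
\]

For (c), put $a=\sum_{i\in T}\pi_i$ and $b=k-a$. If $a$ is an integer, round independently on $T$ and $T^c$ to get $\xi$, and take $\chi=\rho\circ\xi$. The difference of the covariances is $\frac89\Cov\xi_T\in\cone$. Otherwise, set
\[
f=a-\lfloor a\rfloor,\qquad c=1-f,\qquad k_1=\lceil a\rceil=a+c,\qquad k_2=\lceil b\rceil=b+f.
\]
Then $k_1+k_2=k+1$ and $1\le k_1,k_2\le k$.

\medskip\noindent\emph{\textbf{Step 1: Reduction to $k+1$ coordinates.}}
The entries of $(k_1/a)\pi_T$ on $T$ equal $k_1/r\le1$. The entries of $(k_2/b)\pi_{T^c}$ are also at most one. Indeed, $k_2=1$ and $\pi_i\le b$ if $b<1$, while $k_2/b<2$ if $b>1$. Round these two vectors independently. We obtain the indicators of sets $S_1\subset T$ and $S_2\subset T^c$ with $|S_l|=k_l$. Put
\[
o_l=\one_{S_l}/k_l,\qquad\xi_0=ao_1+bo_2,\qquad\chi_0=\tfrac a3o_1-bo_2.
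\]
Then $\E\xi_0=\pi$, $\E\chi_0=\rho\circ\pi$, and $\Cov\xi_0-\Cov\chi_0=\frac89a^2\Cov o_1\in\cone$. By the law of total covariance, we may now condition on $S_1,S_2$. It suffices to find $k$-sparse $\xi\in\{0,1\}^\kappa$ and $\chi$ with means $\xi_0,\chi_0$ and $\Cov\xi-\Cov\chi\in\cone$.

Put $d=o_1-o_2$, and $d_i=e_i-o_l$ for $i\in S_l$. Then $\sum_{i\in S_l}d_i=0$, and $\Sigma_l=k_l^{-1}\sum_{i\in S_l}d_id_i^\top$ lies in $\cone$. Let $\xi=\one_{S_1\cup S_2}-e_i$, where $i$ is uniform in $S_1$ with probability $c$ and uniform in $S_2$ with probability $f$. This vector is $k$-sparse, has mean $\xi_0$, and
\begin{equation}\label{covxi}
\Cov\xi=cf\,dd^\top+c\Sigma_1+f\Sigma_2.
\end{equation}

\noindent\emph{\textbf{Step 2: Two scalar parameters.}}
Define
\[
\Delta=ab+3cf,\qquad x=1-\frac{4ac}\Delta,\qquad y=3-\frac{12cf}\Delta,\qquad\nu=fx^2+cy^2.
\]
Here $y>0$, because $ab>cf$. Direct computation gives
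\begin{gather}
bx+cy=k_2-1,\qquad\tfrac a3y-fx=k_1-1,\label{lin}\\
\nu-1=\frac{8ac}{\Delta^2}\big(a(b^2-bf+2cf)-3cfk_2\big).\label{nu}
\end{gather}
We have $a\ge k_1f$ and $b^2-bf+2cf=ck_2^2+f(k_2-1)(k_2-2)\ge ck_2^2$. The bracket in \eqref{nu} is therefore at least $cfk_2(k_1k_2-3)$. Since $k_1k_2\ge k\ge3$, we conclude that $\nu\ge1$.

\medskip\noindent\emph{\textbf{Step 3: Construction of $\chi$.}}
Let
\[
\chi=\begin{cases}
\chi_0+(cy\,d+d_i)/x,\quad i\text{ uniform in }S_2,&\text{with probability }fx^2/\nu,\\
\chi_0-(fx\,d+d_i)/y,\quad i\text{ uniform in }S_1,&\text{with probability }cy^2/\nu.
\end{cases}
\]
The first alternative is omitted if $x=0$. In both alternatives, \eqref{lin} shows that the $i$th entry of $\chi$ vanishes. Hence $\chi$ is $k$-sparse. The multiples of $d$ cancel in expectation, so $\E\chi=\chi_0$. If $x\neq0$, then
\begin{equation}\label{covchi}
\Cov\chi=\frac f\nu(c^2y^2dd^\top+\Sigma_2)+\frac c\nu(f^2x^2dd^\top+\Sigma_1)=cf\,dd^\top+\frac{c\Sigma_1+f\Sigma_2}\nu.
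\end{equation}
With \eqref{covxi}, this gives $\Cov\xi-\Cov\chi=(1-1/\nu)(c\Sigma_1+f\Sigma_2)\in\cone$.

If $x=0$, the first summand in \eqref{covchi} is absent. The difference then has the additional term $\frac f{\nu k_2}\sum_{i\in S_2}(cy\,d+d_i)(cy\,d+d_i)^\top$. Now $cy=k_2-1$, so the $i$th entry of $cy\,d+d_i$ vanishes, and this term also lies in $\cone$.\qed

\section{Proof of Lemma \ref{key}}\label{appB}

\noindent\emph{\textbf{Step 1: A test vector for one Fourier slice.}}
Let $h\in\R^\kappa$ be nonnegative and nonincreasing. Put
\[
u=h_T,\qquad v=h_{T^c},\qquad\alpha=\|u\|_2/\sqrt r,\qquad\ell=\|v\|_1/r,\qquad G=K(t-1).
\]
We construct $z\ge0$ and an admissible pair $(\pi,\rho)$ such that $p=z+h$ satisfies $\supp p\subset\supp\pi$ and $\rho\circ p=z-h$. The quantities
\[
P(h)=\sum_i\frac{p_i^2}{\pi_i},\qquad\psi(h)=\frac{2K\langle h,z\rangle-P(h)}{Kr}
\]
will satisfy
\begin{align}
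P(h)&\ge sK^2\|u\|_2^2/16,\label{P}\\
\psi(h)&\ge\begin{cases}
A(\alpha-\ell)_+^2-(\ell-\alpha)_+^2/D,&t\le1+n_3/3,\\
(K-2)\alpha^2-\ell^2/G,&t>1+n_3/3.
\end{cases}\label{psi}
\end{align}
If $h=0$, take $z=\pi=\rho=0$. Otherwise we may assume by homogeneity that $\alpha=1$. Then $\|u\|_2^2=r$, and every entry of $v$ is at most one.

\medskip\emph{Case 1: $t>1+n_3/3$ or $\ell<G$.} Here $k>r$. Take $\pi_i=1$ on $T$ and $\pi_i=\min(1,(k-r)v_i/\|v\|_1)$ on $T^c$, with $0/0=0$. Where $\pi_i=1$, put $z_i=(K-1)h_i$ and $\rho_i=(K-2)/K$. Elsewhere put $z_i=0$ and $\rho_i=-1$. This is the splitting of \cite{CZ}, and Lemma \ref{admissible}(a) applies. Since $P(h)\ge K^2r$, \eqref{P} holds.

An entry with $\pi_i=1$ contributes $K(K-2)h_i^2\ge0$ to $Kr\psi(h)$. Every other entry contributes $-v_i\|v\|_1/(k-r)$. Hence
\[
\psi(h)\ge K-2-\ell^2/G,
\]
which is \eqref{psi} for $t>1+n_3/3$.

If $t\le1+n_3/3$, then $A=K-2\ge1$, $D=G+A-2$, and $q=\ell/G<1$. For $\ell\le1$ we get $\psi(h)\ge A-\ell\ge A(1-\ell)^2$. For $\ell>1$, use $(\ell-1)^2/D\ge2q(\ell-1)-q^2D$ to get
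\[
\psi(h)+\frac{(\ell-1)^2}D\ge A-q^2G+2q(qG-1)-q^2D=(1-q)\big(A(1+q)-2q\big)\ge0.
\]

In the remaining cases, $t\le1+n_3/3$ and $\ell\ge G$. We use \eqref{low} and $A\le\tau-2$.

\medskip\emph{Case 2: $\tau-2-4\ell\ge(\tau-2)(1-\ell)_+^2$.} Put $\zeta=\tau-1-2\ell\ge1$, and take
\[
z=\zeta u+v,\qquad\pi=\frac{(\zeta+1)\one_T+2v}K,\qquad\rho=\frac{\zeta-1}{\zeta+1}\one_T.
\]
On $T$ we have $\pi_i=t-2\ell/K\in(0,1]$, and on $T^c$ we have $\pi_i\le2/3$. The entries of $\pi$ sum to $k$, so Lemma \ref{admissible}(b) applies. Moreover,
\[
P(h)=Kr(\zeta+1+2\ell)=K^2tr,\qquad\psi(h)\ge2\zeta-\tau=\tau-2-4\ell\ge A(1-\ell)_+^2.
\]
Thus \eqref{P} and \eqref{psi} hold.

\medskip\emph{Case 3: $\tau-2-4\ell<(\tau-2)(1-\ell)_+^2$.} Put $\theta=(3+\ell)/t$. Since $\ell\ge\max(0,G)\ge3(t-1)$, we have $\theta\ge3$. Take
\[
z=2u,\qquad\pi=\frac{3\cdot\one_T+v}\theta,\qquad\rho=\tfrac13\one_T-\one_{T^c}.
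\]
Lemma \ref{admissible}(c) applies, and
\[
P(h)=\frac{r(3+\ell)^2}t,\qquad\psi(h)=4-\frac{(3+\ell)^2}\tau.
\]
If $\ell\ge1$, the case assumption says that $\tau<2+4\ell$. The Cauchy--Schwarz inequality gives $(3+\ell)^2\le(4+D)\big(4+(\ell-1)^2/D\big)$. As $4+D=\tau$, this is \eqref{psi}.

If $\ell<1$, put $e=1-\ell$. The case assumption forces $\ell>0$ and $(\tau-2)(1+e)<4$. Hence $\tau<6$ and $(\tau-2)e<6-\tau\le3-\sqrt2<7/4$. Using $\tau\ge4$, we obtain
\[
\psi(h)\ge4-\frac{(4-e)^2}4\ge\frac74e\ge(\tau-2)e^2\ge Ae^2,
\]
which is again \eqref{psi}. In both subcases $3+\ell\ge\tau/4$, and this gives \eqref{P}.

\medskip\noindent\emph{\textbf{Step 2: Summation over the slices.}}
Apply Step 1 to the singular value vectors $h_j$ of $\cH$. The choices depend only on $h_j$, so the resulting families are symmetric. The hypothesis of the lemma and $\|u_j\|_1\le r\alpha_j$ give $\sum_j\ell_j\le\sum_j\alpha_j$. We claim that $\sum_j\psi(h_j)\ge0$.

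If $t>1+n_3/3$, then $n_3\sum_j\alpha_j^2\ge(\sum_j\alpha_j)^2\ge\sum_j\ell_j^2$. The claim follows from \eqref{psi} and $(K-2)G=n_3$.

Let $t\le1+n_3/3$. The claim is clear if $\ell_j\le\alpha_j$ for all $j$. Otherwise at most $n_3-1$ indices have $\alpha_j>\ell_j$, and therefore
\[
(n_3-1)\sum_j(\alpha_j-\ell_j)_+^2\ge\Big(\sum_j(\alpha_j-\ell_j)_+\Big)^2\ge\Big(\sum_j(\ell_j-\alpha_j)_+\Big)^2\ge\sum_j(\ell_j-\alpha_j)_+^2.
\]
The claim follows from \eqref{psi} and $AD=n_3-1$.

\medskip\noindent\emph{\textbf{Step 3: Use of the t-RIP.}}
Put $\Z=\Phi(z)$ and $P=n_3^{-1}\sum_jP(h_j)$. Step 2 says that $\langle\cH,\Z\rangle\ge P/(2K)$. Lemma \ref{transfer} gives $\|\M(\Z)\|_2^2\le2P$ and
\[
4(1+\delta)\langle\cH,\Z\rangle-4\langle\M(\cH),\M(\Z)\rangle=R(\Z+\cH)-R(\Z-\cH)\le2\delta P.
\]
Consequently,
\[
\sqrt{2P}\,\|\M(\cH)\|_2\ge\frac{1+\delta-K\delta}{2K}P=\frac{1-\delta/\ds}{2K}P\ge\frac{\gamma P}{2K}.
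\]
By \eqref{P}, $\sqrt P\ge K\sqrt s\,\|\cH_{\max(r)}\|_F/4$. Hence
\[
\|\cH_{\max(r)}\|_F\le\frac{8\sqrt2}{\gamma\sqrt s}\|\M(\cH)\|_2=\eta\|\M(\cH)\|_2,
\]
as required.\qed

\end{document}
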